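# COLLECTIVE QUERY COVERAGE IN SUBLINEAR TIME: A ONE-ROUND INDEX AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A collective retriever selects $K$ out of $N$ corpus items, each a bag of $L$ vectors, so that together they cover the $M$ vectors of a query. The known $(1-1/e-\delta)$ guarantee for this task assumes $K$ successive exact searches over the whole corpus, and comes with no sublinear time bound. We give an index that attains this ratio in provably sublinear time. Its cost is governed by the *load* $s=\min\{L,\lfloor M/K\rfloor\}$. When $s\log(KL)=o(\log N)$, the index has size $N^{1+o(1)}$ and answers every query with optimal coverage $\Omega(M)$ in time $N^{1-\Omega(1)}$, using one round of probes. When $Ks\log(KL)=o(\log N)$, the ratio rises to $1-\delta$. Under the Strong Exponential Time Hypothesis, the condition on the load is essentially necessary for *any* constant ratio, even with polynomial preprocessing. For polylogarithmic parameters we determine the best ratio attainable in truly sublinear time, apart from boundary cases: it is $1$, $1-1/e$ or $0$.

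## 1 INTRODUCTION

Consider the question "Which river flows through the birthplace of the composer of *Finlandia*?" One passage names the composer, another gives his birthplace, and a third describes that town. A retriever that scores passages separately may spend its whole budget on the first fact. Nair et al. (2026) address this by scoring *subsets*. Each query vector is credited with its best match in any selected item, and the goal is to maximize the total credit in time sublinear in the corpus size.

**What is known** Their system, DISCo, rewrites the greedy marginal gain using random projections. Their main result (Theorem 4 there) is an expected approximation ratio of $1-1/e-\delta$, provided that each of $K$ rounds maximizes the rewritten gain exactly over the corpus. Their implementation replaces this maximization with a clustering index. It performs well in experiments, but neither its accuracy nor its running time is bounded. We know of no earlier worst-case sublinear guarantee for the problem.

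**Our contributions** We prove such a guarantee and show how far it can extend.

— *One round of probes suffices:* A non-adaptive batch of ordinary inner product searches returns a pool that contains a near-*optimal* subset. The retrieval stage itself loses no factor of $1-1/e$ (Theorem 2).

— *Sublinear time, and a higher ratio:* If $s\log(KL)=o(\log N)$, we obtain ratio $1-1/e-\delta$ with high probability, in almost linear space, and in truly sublinear time on well-coverable queries. If $Ks\log(KL)=o(\log N)$, we obtain $1-\delta$ on those queries (Theorem 3).

— *A matching threshold:* If $s\log\big(KL\log(2s)/s\big)=\omega(\log N)$, SETH excludes every constant ratio in truly sublinear time (Theorem 4). The two conditions match whenever $KL\ge s^{1+\Omega(1)}$.

— *The optimal ratio:* For $K=\Theta(\log^\kappa N)$ and $s=\Theta(\log^\sigma N)$ with $\sigma>0$, the best ratio is $1$ if $\kappa+\sigma<1$, is $1-1/e$ if $\sigma<1<\kappa+\sigma$, and is $0$ if $\sigma\ge1$ (Corollary 6).

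## 2 PRELIMINARIES

**Notation** We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. Logarithms are base two. Item $c\in[N]$ is a list $X_c=(x_{c,1},\dots,x_{c,L})$ of unit vectors in $\mathbb R^d$, called *atoms*. A query $Q$ is a list of $M$ unit vectors. Repetitions are allowed, and arithmetic has unit cost. For a sublist $T$ of $Q$, let
$$\mathrm{MaxSim}(T,X_c)=\sum_{q\in T}\max_j q^\top x_{c,j}.$$

**Inner product search** An *$\varepsilon$-MIPS structure* stores $N$ unit vectors. For each fixed unit probe $u$, with probability at least $1/2$, it returns a stored vector whose inner product with $u$ is within $\varepsilon$ of the largest one.

**Fact A** (Andoni et al., 2017; Christiani, 2017). *For constant $\varepsilon\in(0,1)$ and dimension $N^{o(1)}$, there is an $\varepsilon$-MIPS structure with space and build time $N^{1+o(1)}$ and query time $N^{1-\varepsilon^2/81+o(1)}$. There is also one with space and build time $N^{O(1/\varepsilon^2)}$ and query time $N^{o(1)}$.*

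Appendix C.1 derives this form from the published near neighbor bounds.

**Hardness assumptions** SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables has no $O(2^{(1-\delta)n})$-time algorithm. It implies ETH, which states that 3-SAT formulas of size $n$ cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001). We assume both for randomized algorithms, and use them only in Section 4.

## 3 PROPOSED APPROACH

We first fix the objective and review earlier work. We then show that one well-chosen probe can replace any one item of an optimal solution. Finally, we build an index that tries all such probes.

### 3.1 COVERAGE MAXIMIZATION

**Objective** For a budget $K\le M$, define
$$F(S,Q)=\sum_{q\in Q}\ \max_{c\in S,\ j\in[L]}\,[q^\top x_{c,j}]_+,\qquad \mathrm{OPT}(Q)=\max_{|S|\le K}F(S,Q),\tag{1}$$
with $F(\emptyset,Q)=0$. This is the objective of Nair et al., with the floor at zero made explicit so that $F$ is monotone from the empty set onward. Since $F$ is also submodular, greedy selection from any candidate set attains $1-1/e$ of the optimum within that set (Nemhauser et al., 1978).

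**Load** We call
$$s=\min\{L,\lfloor M/K\rfloor\}\tag{2}$$
the *load*. A selected item has only $L$ atoms to offer, and on average it serves at most $M/K$ query atoms. So $s$ measures how many atoms of an item matter at once. It is small for short items, for short queries, and for generous budgets.

### 3.2 BRIEF DISCUSSION OF RELATED WORK

**Faster submodular selection** Stochastic greedy (Mirzasoleiman et al., 2015) takes time linear in $N$. Lindgren et al. (2016) sparsify facility location using nearest neighbors. Farias et al. (2020) draw a sublinear candidate pool by locality-sensitive sampling and then run greedy, for single-vector items under a choice model. We follow the same pool-then-select outline. The added difficulty here is that an item can be valuable through a combination of atoms, none of which is among the nearest neighbors of any query atom.

**Multi-vector search** ColBERT (Khattab & Zaharia, 2020) and MUVERA (Dhulipala et al., 2024) rank individual items by MaxSim. Jayaram (2026) and Jayaram et al. (2026) bound from below the dimension of single-vector encodings of this score. Those bounds concern embeddings, whereas ours apply to arbitrary indexes. Appendix B credits the techniques we borrow.

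### 3.3 REPLACING AN ITEM WITH A SINGLE PROBE

A *pattern* is a sequence $J=(j_1,\dots,j_r)\in[L]^r$. For an item $c$ and query atoms $q_1,\dots,q_r$, define the unit vectors
$$\Phi_J(c)=\tfrac1{\sqrt r}[x_{c,j_1};\dots;x_{c,j_r}],\qquad \Psi(q_1,\dots,q_r)=\tfrac1{\sqrt r}[q_1;\dots;q_r].\tag{3}$$

**Lemma 1.** *Let $T$ be a nonempty list of query atoms, $c$ an item, and $t$ an integer with $t\ge|T|$ or $t\ge L/\varepsilon^2$. Then there are $r\le t$, a pattern $J\in[L]^r$ and a probe $u=\Psi(q_1,\dots,q_r)$ with all $q_i\in T$, such that every item $c'$ with $u^\top\Phi_J(c')\ge u^\top\Phi_J(c)-\varepsilon$ satisfies*
$$\mathrm{MaxSim}(T,X_{c'})\ge \mathrm{MaxSim}(T,X_c)-3\varepsilon|T|.$$

**Proof sketch** Freeze the assignment of $T$ to its best positions in $X_c$. This gives a linear lower bound on MaxSim for every item, which is exact at $c$. A sample of $L/\varepsilon^2$ atoms approximates that linear function on all items at once. Full proofs of all results are in Appendix C.

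### 3.4 INDEXING AND RETRIEVAL

For $\varepsilon\in(0,1)$, set
$$t=\min\Big\{\Big\lceil\frac L{\varepsilon^2}\Big\rceil,\Big\lceil\frac M{\varepsilon K}\Big\rceil\Big\}\le\frac{3s}{\varepsilon^2},\qquad m=\min\Big\{M,\Big\lceil\frac{(K+2)\ln(2N)}{\varepsilon^2}\Big\rceil\Big\},\qquad R=\lceil\log(2KN)\rceil.$$

---
**Algorithm 1** Indexing.

1. For every pattern $J$ of length at most $t$, build $R$ independent $\varepsilon$-MIPS structures on $\{\Phi_J(c):c\in[N]\}$.

**Algorithm 2** Retrieving the pool.

1. If $m=M$, let $Q'=Q$. Otherwise let $Q'$ consist of $m$ independent uniform draws from $Q$.
2. For every $r\le t$, every $(q_1,\dots,q_r)\in(Q')^r$ and every $J\in[L]^r$, probe the $R$ structures for $J$ with $\Psi(q_1,\dots,q_r)$.
3. Return the set $P$ of all items found.
---

**Theorem 2** (One-round pool). *For all $N,L,M,d$ and $K\le M$, Algorithm 1 builds at most $RtL^t$ structures, of dimension at most $td$. Algorithm 2 makes at most $Rt(Lm)^t$ non-adaptive probes. For every fixed query, with probability at least $1-1/N$,*
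$$\max_{S\subseteq P,\ |S|\le K}F(S,Q)\ \ge\ \mathrm{OPT}(Q)-6\varepsilon M.\tag{4}$$

**Proof sketch** An optimal subset partitions the covered query atoms into at most $K$ groups. If items are short, Lemma 1 applies to each group. Otherwise we cut the groups into pieces of size at most $t$. This creates at most $\varepsilon K$ extra pieces, so we can afford to discard the least valuable ones. The groups are disjoint, so their errors add up to $O(\varepsilon M)$ whatever $K$ is.

Our main guarantee follows by selecting from the pool.

**Theorem 3** (Sublinear collective retrieval). *Fix $\delta,\gamma\in(0,1)$. Suppose that $L,M,d\le N^{o(1)}$ and $s\log(KL)=o(\log N)$. There is an index with space and build time $N^{1+o(1)}$ for which, on every fixed query, the following hold with probability at least $1-1/N$.*

*(a) It returns a set $S$ with $|S|\le K$ and $F(S,Q)\ge(1-1/e-\delta)\,\mathrm{OPT}(Q)$.*

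*(b) If $\mathrm{OPT}(Q)\ge\gamma M$, the query time is $N^{1-\Omega(\delta^2\gamma^2)}$.*

*(c) If in addition $Ks\log(KL)=o(\log N)$, then on those queries $F(S,Q)\ge(1-\delta)\,\mathrm{OPT}(Q)$, in the same time.*

*With space and build time $N^{O(1/(\delta\gamma)^2)}$, the query time in (b) and (c) becomes $N^{o(1)}$.*

The exponent in (b) does not depend on $K$, $L$ or $M$. Some lower bound on $\mathrm{OPT}(Q)$ is unavoidable in (b). Without it, the case $K=L=M=1$ already contains constant-factor maximum inner product search, which needs query time $N^{1-o(1)}$ under SETH (Abboud et al., 2017).

## 4 LOWER BOUNDS

In this section $K\le M$ and $L$ are polynomial-time computable functions of $N$, each at most $N^{o(1)}$. Both lower bounds hold already in dimension $d=(KL)^2$.

**Can the condition on the load be relaxed?** It can be relaxed very little, even if we accept any polynomial preprocessing time and any constant ratio.

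**Theorem 4.** *Assume SETH, and suppose that*
$$s\cdot\log\frac{KL\log(2s)}{s}=\omega(\log N).\tag{5}$$
*Let $\eta,\delta>0$ be constants. No index with build time $\mathrm{poly}(N)$ and query time $O(N^{1-\delta})$ returns, with probability $2/3$ on every query with $\mathrm{OPT}(Q)\ge M/40$, a set of at most $K$ items with coverage at least $\eta M$.*

**Proof sketch** We reduce from approximate closest pair. An item encodes a vector $a$ together with a short claim about its blockwise inner products with the query vector $b$. Query atoms test the claim. The logarithm in (5) equals $\log(L/s)+\log K+\log\log(2s)$, and we use one construction for each term.

- If $L/s$ is large, an item lists every test outcome that it accepts.
- If $K$ is large, an item holds secret shares of $a$. Different sharings tile the query.
- Otherwise, dense vectors let one atom stand for many accepted outcomes.

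**Can the ratio in Theorem 3(a) be raised?** Not when $Ks$ is a higher power of $\log N$ than Theorem 3(c) permits.

**Theorem 5.** *Assume ETH. Let $K=\Theta(\log^\kappa N)$ and $s=\Theta(\log^\sigma N)$, where $0<\sigma<1<\kappa+\sigma$. For every constant $\eta>0$, no $\mathrm{poly}(N)$-time algorithm attains ratio $1-1/e+\eta$ with probability $2/3$, even on queries with $\mathrm{OPT}(Q)\ge M/2$.*

**Proof sketch** Apply the reduction of Feige (1998) to an almost linear PCP. Then bundle its sets into items to fit the budget.

**The optimal ratio** Call a constant ratio *attainable* if, for every $\gamma>0$, some index with polynomial build time and query time $N^{1-\Omega(1)}$ achieves it with probability $2/3$ on every query with $\mathrm{OPT}(Q)\ge\gamma M$.

**Corollary 6.** *Assume SETH. Let $L$, $M$ and $d\ge(KL)^2$ be polylogarithmic in $N$. Let $K=\Theta(\log^\kappa N)$ and $s=\Theta(\log^\sigma N)$, with $\kappa\ge0$ and $\sigma>0$. The supremum of attainable ratios is as follows.*

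| Regime | Supremum | Follows from |
|---|---|---|
| $\kappa+\sigma<1$ | $1$ | Theorem 3(c) |
| $\sigma<1<\kappa+\sigma$ | $1-1/e$ | Theorems 3(a,b) and 5 |
| $\sigma\ge1$ | $0$ | Theorem 4 |

The first two rows use $\log(KL)=O(\log\log N)$. In the last row, the left side of (5) is at least $s\log\log(2s)=\omega(\log N)$.

## 5 CONCLUSION

Below a threshold on the load, collective retrieval costs about as much as one single-vector search, and one round of probes finds a pool containing a near-optimal subset. Above the threshold, SETH forbids any constant ratio in truly sublinear time. It remains open to locate the threshold exactly when $KL=s^{1+o(1)}$, and to identify properties of real corpora that permit far fewer patterns.

# Appendix

## A LIMITATIONS

**Overhead.** The results are asymptotic. The factor $(Lm)^t$ is prohibitive at today's corpus sizes, and we claim no practical speedup over DISCo.

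**Remaining gaps.** The upper bound involves $s\,(\log K+\log(L/s)+\log s)$. The lower bound has $\log\log(2s)$ in place of the last term, which matters only when $KL=s^{1+o(1)}$. Corollary 6 leaves out the cases $\sigma=0$ and $\sigma<1=\kappa+\sigma$.

**Fixed queries.** All probabilities refer to a query chosen independently of the randomness in the index.

## B EXTENDED DISCUSSION OF RELATED WORK

**Sampling.** Lemma 1 uses Maurey's empirical method (Pisier, 1981). Enumerating small samples to guess cluster means is familiar from $k$-means algorithms, starting with Inaba et al. (1994).

**Fine-grained hardness.** Enumerating a prover's short message and listing the accepted test outcomes is the distributed PCP method of Abboud et al. (2017). It was developed further by Rubinstein (2018), Chen (2018) and Karthik et al. (2019). Case 1 in Appendix C.5 is an instance of it. That construction needs items much longer than the load, and Cases 2 and 3 remove this need. Case 2 uses the secret sharing scheme of Shamir (1979). Case 3 covers a set by randomly chosen small subsets of it, in the spirit of Eisenstat & Angluin (2007), and realizes the covering with a constant margin.

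**Coverage.** The set system in Theorem 5 and its analysis are due to Feige (1998); see also Manurangsi (2020). Only the fitting to our parameters is new there. Antonellis et al. (2009) study coverage queries against a stored set system, but trade approximation against space rather than query time.

## C PROOFS OF TECHNICAL RESULTS

### C.1 DERIVATION OF FACT A

The cited papers treat the following problem for a constant $c\in(1,2]$: if a stored point lies within Euclidean distance $r$ of the probe, return one within distance $cr$, with constant probability. In dimension $N^{o(1)}$, the two ends of their trade-off are:

- space and build time $N^{1+o(1)}$, with query time $N^{4c^2/(c^2+1)^2+o(1)}$;
- space and build time $N^{O(1/(c-1)^2)}$, with query time $N^{o(1)}$.

Take $c^2=1+\varepsilon/4$. Build one structure for each $r^2=i\varepsilon/2$ with $i\in[\lceil8/\varepsilon\rceil]$, and return the best answer. If the least squared distance is $\Delta\le4$, the answer has squared distance at most $(1+\varepsilon/4)(\Delta+\varepsilon/2)\le\Delta+2\varepsilon$. For unit vectors $u^\top v=1-\|u-v\|^2/2$, so the inner product is within $\varepsilon$ of the best. Finally,
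$$\frac{4c^2}{(c^2+1)^2}=1-\Big(\frac{\varepsilon}{8+\varepsilon}\Big)^2\le1-\frac{\varepsilon^2}{81}.\qquad∎$$

### C.2 PROOF OF LEMMA 1

For $q\in T$, choose $j(q)\in\arg\max_jq^\top x_{c,j}$. For any item $a$, put
$$\ell(a)=\frac1{|T|}\sum_{q\in T}q^\top x_{a,j(q)}.$$
Then $|T|\,\ell(a)\le\mathrm{MaxSim}(T,X_a)$, with equality for $a=c$. It suffices to find $u$ and $J$ with
$$|u^\top\Phi_J(a)-\ell(a)|\le\varepsilon\quad\text{for all items }a,\tag{6}$$
because the hypothesis on $c'$ then gives $\ell(c')\ge\ell(c)-3\varepsilon$.

If $|T|\le t$, list $T$ as $q_1,\dots,q_r$ and take $J=(j(q_1),\dots,j(q_r))$. Then $u^\top\Phi_J(a)=\ell(a)$.

Otherwise $t\ge L/\varepsilon^2$. Draw $q_1,\dots,q_t$ independently and uniformly from $T$, and define $J$ in the same way. Let $w_j$ be the fraction of $T$ with $j(q)=j$, and let
$$v_j=\frac1{|T|}\sum_{q\in T:\,j(q)=j}q,\qquad \hat v_j=\frac1t\sum_{i:\,j(q_i)=j}q_i.$$
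The vector $\hat v_j$ is an average of $t$ independent vectors, each with mean $v_j$ and expected squared norm $w_j$. Hence $\mathbb E\|\hat v_j-v_j\|^2\le w_j/t$. By Cauchy–Schwarz,
$$\mathbb E\sum_{j=1}^L\|\hat v_j-v_j\|\le\sum_{j=1}^L\sqrt{w_j/t}\le\sqrt{L/t}\le\varepsilon.$$
Fix a sample for which the sum is at most $\varepsilon$. We have $u^\top\Phi_J(a)-\ell(a)=\sum_j(\hat v_j-v_j)^\top x_{a,j}$, and the atoms are unit vectors. This gives (6). ∎

### C.3 PROOF OF THEOREM 2

The counts follow directly from the algorithms. We prove (4).

**Sampling the query.** There are at most $(2N)^K$ sets of at most $K$ items, and each summand of (1) lies in $[0,1]$. If $m<M$, Hoeffding's inequality shows that
$$\big|F(S,Q')/m-F(S,Q)/M\big|\le\varepsilon\quad\text{for all }|S|\le K,\tag{7}$$
except with probability $2(2N)^Ke^{-2m\varepsilon^2}\le1/(2N)$. If $m=M$, (7) is trivial. Fix a $Q'$ that satisfies (7).

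**Forming groups.** Take an optimal subset for $Q'$. Assign each atom with positive coverage to an item that attains this coverage. This gives at most $K$ disjoint groups $T$, each with an item $c_T$. Their values $\mathrm{MaxSim}(T,X_{c_T})$ sum to $\mathrm{OPT}(Q')$.

If $t\ge L/\varepsilon^2$, keep these groups. Otherwise $t\ge M/(\varepsilon K)$. In that case, cut each group $T$ into $\lceil|T|/t\rceil$ pieces of size at most $t$, all with item $c_T$. There are at most $K+m/t\le(1+\varepsilon)K$ pieces, and their values are nonnegative. Keep the $K$ most valuable, or all of them if there are fewer.

In both cases we have at most $K$ disjoint groups, and Lemma 1 applies to each. Their total value is at least $\mathrm{OPT}(Q')/(1+\varepsilon)\ge\mathrm{OPT}(Q')-\varepsilon m$.

**Replacing items.** For each group, Lemma 1 supplies a pattern and a probe. These depend only on the corpus and $Q'$, and Algorithm 2 tries them. Except with probability $K2^{-R}\le1/(2N)$, each of these probes succeeds in at least one of its $R$ structures. Call the resulting item $c'_T\in P$, and let $S=\{c'_T\}$. Since the groups are disjoint,
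$$F(S,Q')\ge\sum_T\mathrm{MaxSim}(T,X_{c'_T})\ge\mathrm{OPT}(Q')-4\varepsilon m.$$
Applying (7) to $S$ and to an optimal subset for $Q$ gives (4). ∎

### C.4 PROOF OF THEOREM 3

Set $\varepsilon=\delta\gamma/18$ and use the first structure of Fact A. Compute $P$ and run greedy on it, obtaining a set of value $V$. If $V\ge\gamma M/3$, return that set. Otherwise run greedy on the whole corpus. Assume from now on that (4) holds.

**Ratio.** The fallback has ratio $1-1/e$. If it is not used, then $\mathrm{OPT}(Q)\ge\gamma M/3$, so $6\varepsilon M\le\delta\,\mathrm{OPT}(Q)$. The pool then contains a $(1-\delta)$-optimal subset, and $V\ge(1-1/e)(1-\delta)\mathrm{OPT}(Q)$. This proves (a).

**Time.** If $\mathrm{OPT}(Q)\ge\gamma M$, then $V\ge(1-1/e)\cdot\frac23\gamma M>\gamma M/3$, so the fallback is not used. Since $\varepsilon$ is constant,
$$\log\big(Rt(Lm)^t\big)=O\big(s\log(KL)+s\log\log N\big).\tag{8}$$
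The first term is $o(\log N)$ by assumption. So is the second: either $s\le\sqrt{\log N}$, or $KL\ge s>\sqrt{\log N}$ and $\log\log N\le2\log(KL)$.

Thus there are $N^{o(1)}$ structures, probes and pool items. The build time is $N^{1+o(1)}$ and the query time is $N^{1-\varepsilon^2/81+o(1)}$. This proves (b).

**Part (c).** Replace greedy on $P$ by a search over its at most $(|P|+1)^K$ subsets of size at most $K$. Multiply (8) by $K$ and repeat the argument with $Ks\le KL$ in place of $s$. This shows that there are $N^{o(1)}$ such subsets.

The last assertion of the theorem follows by using the second structure of Fact A. ∎

### C.5 PROOF OF THEOREM 4

Suppose the index exists, with build time $O(N^C)$ for some $C\ge1$. We may assume $\delta,\eta<1$.

**Fact B** (Rubinstein, 2018, Theorem 4.1). *Assume SETH. For every $\delta_0>0$ there are $\varepsilon_0,c_0>0$ such that the following takes time $\Omega(n^{2-\delta_0})$: given two sets of $n$ points in $\{0,1\}^{D_0}$, with $D_0=\lceil c_0\log n\rceil$, find a $(1+\varepsilon_0)$-approximate closest bichromatic pair in Hamming distance.*

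His reduction is deterministic, so the statement also holds for randomized algorithms under our form of SETH. We apply it with $\delta_0=\delta/(8C)$.

**Step 1: an additive problem.** Choose a constant $\alpha>0$ such that Hamming balls of radius $\alpha D_0$ have at most $\sqrt n$ points. If the least distance is at most $\alpha D_0$, enumerating these balls finds a closest pair in time $n^{3/2+o(1)}$. Otherwise, additive error $\varepsilon_0\alpha D_0$ suffices.

The maps $a\mapsto(a,\mathbf 1-a)$ and $b\mapsto(\mathbf 1-b,b)$ turn distances into inner products. Put $D=2D_0$ and $\beta=\varepsilon_0\alpha/2$. It now suffices to solve the following problem in time $o(n^{2-\delta_0})$:

> Given $A,B\subseteq\{0,1\}^D$ of size $n$, find $(a,b)\in A\times B$ with $a^\top b$ within $\beta D$ of the minimum.

**Step 2: blocks and claims.** Let $N=\lceil n^{1/(2C)}\rceil$ and $\zeta=\eta/5$. For a constant prime $p$, put $\tau=p-1$ and cut the coordinates into $h=\lceil D/\tau\rceil$ blocks of length $\tau$, padding with zeros. Since $D=O(\log N)$, we can choose $p$ so large that $\tau\ge1/\zeta$ and $p^{2h}\le N^{\delta/4}$ for large $N$. Write $a_j$ and $b_j$ for the $j$th blocks.

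Fix a threshold $\theta\in\{0,\dots,D\}$. A pair $(a,b)$ is *near* if $a^\top b\le\theta$, and *far* if $a^\top b>\theta+\beta D$. A *claim* is a vector $\mu\in\{0,\dots,\tau\}^h$ with $\sum_j\mu_j\le\theta$. It is *right* on block $j$ if $\mu_j=a_j^\top b_j$.

A near pair has a claim that is right on every block. For a far pair, every claim is wrong on more than $\beta D/\tau\ge\beta h/2$ blocks.

**Step 3: tests.** Let
$$\lambda=\log(L/s)+\log K+\log\log(2s),$$
so that (5) reads $s\lambda=\omega(\log N)$. Since $\lambda\le\log(KL)=o(\log N)$, we have $s\to\infty$, and hence $\lambda\to\infty$. Set
$$s_0=\lfloor s/p\rfloor,\qquad g=\Big\lceil\frac{8(1+h/s_0)}{\beta\zeta}\Big\rceil,\qquad\Gamma=p^{g\tau}.$$
For large $N$ we have $g\le h$. Partition the blocks into $g$ nonempty *columns* of size at most $2h/g$. Form *tests* $G_1,\dots,G_{s_0}$, each by choosing one block from every column, uniformly and independently.

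A test misses a fixed set of at least $\beta h/2$ blocks with probability at most $e^{-\beta g/4}$. So the probability that some such set is missed by at least $\zeta s_0$ tests is at most
$$2^{h+s_0}e^{-\beta g\zeta s_0/4}\le(2/e^2)^{h+s_0}=o(1).$$
Outside this event we call the tests *good*. For good tests,

> $(\ast)$ for every far pair and every claim, the claim is right on all blocks of $G_i$ for at most $\zeta s_0$ indices $i$.

**Step 4: the encoding.** We map each $a$ to a family $I(a)$ of at most $Kp^{2h}\le N^{\delta/2}$ items, with at most $L$ atoms each. We map each $b$ to a query $Q(b)$ with $W\le M$ atoms. The maps will have two properties.

- **Completeness.** For any tests and any fixed near pair, with probability at least $1/3$, some set of at most $K$ items of $I(a)$ has coverage at least $W/20$ on $Q(b)$.
- **Soundness.** For good tests, any $K$ items that come from vectors far from $b$ have coverage at most $4\zeta W$ on $Q(b)$.

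We have $\log\Gamma=O(1+(\log N)/s)=o(\lambda)$. So for large $N$, one of the three terms of $\lambda$ is at least $3\log\Gamma$, and one of the following cases applies.

***Case 1: $L\ge s\Gamma$.*** Use the symbols $(i,y)$, where $i\in[s_0]$ and $y=(y_j)_{j\in G_i}\in(\{0,1\}^\tau)^g$. There are at most $s_0\Gamma$ of them. Define
$$Y(b)=\{(i,(b_j)_{j\in G_i}):i\in[s_0]\},\qquad E(a,\mu)=\{(i,y):a_j^\top y_j=\mu_j\text{ for all }j\in G_i\}.\tag{9}$$
Then $|Y(b)\cap E(a,\mu)|$ is the number of tests on which $\mu$ is entirely right.

Take $K$ disjoint copies of the symbols and represent them by orthonormal vectors. The query is the union of the copies of $Y(b)$, so $W=Ks_0\le M$. The family $I(a)$ has one item $E(a,\mu)$ for each claim and each copy. Each item has at most $s_0\Gamma\le L$ atoms.

For a near pair, the $K$ items with the right claim cover the whole query. By $(\ast)$, an item from a far vector covers at most $\zeta s_0$ atoms. Both properties follow.

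***Case 2: $K\ge\Gamma$.*** Use the symbols $(i,\xi,y,z)$ with $i\in[s_0]$, $\xi\in\mathbb F_p\setminus\{0\}$, $y\in(\mathbb F_p^\tau)^{G_i}$ and $z\in\mathbb F_p^{G_i}$. Let $Y'(b)$ consist of the symbols with $z_j=y_j^\top b_j$ in $\mathbb F_p$ for all $j\in G_i$. Then $|Y'(b)|=\tau s_0\Gamma$.

An item is specified by $a$, a claim $\mu$, a vector $\nu\in\mathbb F_p^h$, and a mask $\rho=(\rho_1,\dots,\rho_g)\in(\mathbb F_p^\tau)^g$. For each $(i,\xi)$, it contains the one symbol with
$$y_j=a_j+\xi\rho_{\mathrm{col}(j)},\qquad z_j=\mu_j+\xi\nu_j\qquad(j\in G_i),$$
where $\mathrm{col}(j)$ is the column of block $j$. So the item has $\tau s_0\le L$ symbols. Its symbol for $(i,\xi)$ lies in $Y'(b)$ exactly when
$$(a_j^\top b_j-\mu_j)+\xi\,(\rho_{\mathrm{col}(j)}^\top b_j-\nu_j)=0\ \text{ in }\mathbb F_p\quad\text{for all }j\in G_i.\tag{10}$$

Suppose the pair is near. For each of the $\Gamma$ masks, take the right claim and $\nu_j=\rho_{\mathrm{col}(j)}^\top b_j$. Then (10) always holds. For fixed $(i,\xi)$ the map $\rho\mapsto y$ is a bijection, because $\xi\ne0$ and $G_i$ has one block in each column. These $\Gamma$ items therefore cover all of $Y'(b)$.

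Suppose the pair is far. If $\mu$ is wrong on a block $j\in G_i$, the first bracket in (10) is nonzero in $\mathbb F_p$, since both of its terms lie in $\{0,\dots,p-1\}$. Then at most one $\xi$ satisfies (10). By $(\ast)$, the item covers at most $\zeta s_0\tau+s_0\le2\zeta\tau s_0$ symbols of $Y'(b)$.

Take $\lfloor K/\Gamma\rfloor$ disjoint copies, again with orthonormal vectors. Then $|I(a)|\le Kp^{2h}$ and $K\tau s_0/2\le W\le Ks\le M$. A near pair gives coverage $W$. Any $K$ items from far vectors give at most $2K\zeta\tau s_0\le4\zeta W$.

***Case 3: $\Gamma^3\le\log(2s)$.*** We use the sets (9), but compress each $E(a,\mu)$ into at most $L$ dense atoms.

*Grids.* Let $w=300\Gamma$ and $k=2^w$. A *point* is a word in $[k]^w$. A *line* is such a word with one letter replaced by $*$, and it contains the $k$ points obtained by filling in that letter. One grid has $wk^{w-1}\le(k+2)^w=2^{O(w^2)}=s^{o(1)}$ lines. We can therefore take disjoint grids whose total number of lines $u$ satisfies $2s_0\Gamma\le u\le3s_0\Gamma$. They have $uk/w$ points in all.

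*Items.* Add dummy symbols until there are $u$ symbols, and place the symbols on the lines by a uniformly random bijection. This bijection is shared by all items and queries. Let $E'$ be $E(a,\mu)$ together with all the dummies, and let $\pi=|E'|/u\ge1/2$.

Call a point *safe* if all $w$ lines through it carry symbols of $E'$. Keep each safe point independently with probability $1/(k\pi^{w-1})\le1$. The item consists of the kept points, unless there are more than $L$ of them, in which case it is empty. A point is safe with probability at most $\pi^w$, so the expected number kept is at most $u/w\le s_0/100$. By Markov's inequality, overflow has probability at most $1/100$.

*Query and vectors.* The query consists of the lines that carry $Y(b)$. Take $K$ disjoint copies of everything, all with the same random choices, so that $W=Ks_0$.

Let $e_0,e_*,e_1,\dots,e_k$ be orthonormal. For a word $v$, define
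$$\phi(v)=\bigotimes_{i=1}^w\frac{e_0+e_{v_i}}{\sqrt2}.$$
Words at Hamming distance $r$ have inner product $2^{-r}$. Place different grids and copies in orthogonal subspaces. Represent a line $\ell$ by $[2\phi(\ell);1]/\sqrt5$ and a point $v$ by $[2\phi(v);-1]/\sqrt5$.

A line is at distance $1$ from its own points, and at distance at least $2$ from the other points of its grid. So a line and a point have inner product $1/5$ if they are incident, and at most $0$ otherwise.

*Soundness.* A kept point lies only on lines that carry symbols of $E'$, and the query contains no dummies. By $(\ast)$, an item from a far vector has coverage at most $\zeta s_0/5$.

*Completeness.* Take a near pair and its right claim, so that $Y(b)\subseteq E'$. Fix a symbol of $Y(b)$ and condition on its line $\ell$. The other $k(w-1)$ lines through the points of $\ell$ are distinct. Their symbols are drawn without replacement from the remaining $u-1$ symbols. Their indicators of membership in $E'$ are thus within total variation distance $O((kw)^2/u)=o(1)$ of independent Bernoulli$(\pi)$ variables.

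In the independent model, each point of $\ell$ is kept independently with probability $1/k$. So $\ell$ contains a kept point with probability at least $1-1/e-o(1)\ge0.6$. The fraction of query lines that contain a kept point lies in $[0,1]$ and has mean at least $0.6$. It is therefore at least $1/4$ with probability at least $7/15$. Allowing for overflow, the $K$ copies of this item have coverage at least $W/20$ with probability greater than $1/3$.

*Padding, in all three cases.* Fill each item up to $L$ atoms with a new basis vector. Repeat each query atom $\lfloor M/W\rfloor$ times, and fill the query up to $M$ atoms with another new basis vector. Since $M/2\le W\lfloor M/W\rfloor\le M$, completeness now gives coverage at least $M/40$, and soundness gives at most $4\zeta M<\eta M$.

The dimensions in the three cases are at most $KL+2$, $K^2L+2$ and $Ks^{1+o(1)}$. Each is at most $(KL)^2$ for large $N$. Each item and each query is computable in time $N^{o(1)}$.

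**Step 5: the algorithm.** Split $A$ into parts of at most $\lfloor N^{1-\delta/2}\rfloor$ vectors, using as few parts as possible. For each $\theta$, draw an encoding and do the following for each part.

1. Index the union of the families $I(a)$ over the part, padded to $N$ items with duplicates.
2. Ask the query $Q(b)$ for every $b\in B$.
3. Compute $a^\top b$ for the at most $K$ vectors $a$ from which the returned items come.

Output the best pair seen.

Consider an optimal pair, and let $\theta$ be its inner product. With probability at least $(1/3-o(1))\cdot2/3$, the tests are good, completeness holds for this pair, and the index returns coverage at least $\eta M$ on the corresponding part and query. By soundness, some returned item then comes from a vector that is not far from $b$. So the output is within $\beta D$ of the minimum. A constant number of repetitions raises the success probability to $2/3$.

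The running time is
$$O\Big(D\cdot\frac n{N^{1-\delta/2}}\cdot\big(N^{C+o(1)}+nN^{1-\delta}\big)\Big)\le n^{3/2+o(1)}+n^{2-\delta/(4C)+o(1)}=o(n^{2-\delta_0}).$$
This contradicts Fact B. ∎

### C.6 PROOF OF THEOREM 5

A *projection game* is a bipartite graph $(U,V,E)$ with a map $\pi_e:\Sigma_U\to\Sigma_V$ on each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

**Fact C** (Moshkovitz & Raz, 2010; see also Moshkovitz, 2015). *For every constant $\chi>0$, a 3-SAT formula of size $n$ reduces in polynomial time to a projection game on a biregular graph with $n^{1+o(1)}$ edges and alphabets of constant size. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\chi$ fraction of the edges.*

If one side has at most $n/\log n$ vertices, enumerating its labelings decides the formula in time $2^{o(n)}$. So assume both sides are larger. Then all degrees are $n^{o(1)}$.

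**The set system.** Fix a constant integer $h\ge2$. An element is a tuple $(v,e_1,\dots,e_h,z)$, where the $e_i=(u_i,v)$ are edges at $v$, with repetition allowed, and $z:\Sigma_V\to[h]$. There are $W=n^{1+o(1)}$ elements.

For $u\in U$ and $\alpha\in\Sigma_U$, the set $S_{u,\alpha}$ contains this element if $u_i=u$ and $z(\pi_{e_i}(\alpha))=i$ for some $i$. By biregularity and a union bound over $i$, we have $|S_{u,\alpha}|\le W/|U|$.

A labeling that satisfies every edge yields $|U|$ sets covering every element: take $i$ to be the value of $z$ at the label of $v$.

**Soundness.** Suppose the formula is unsatisfiable, and choose at most $(1+o(1))|U|$ sets. Let $\Lambda_u$ be the set of labels chosen at $u$. For a uniformly random element, put $n_i=|\Lambda_{u_i}|$ and $P_i=\pi_{e_i}(\Lambda_{u_i})$. Then $\mathbb E\,n_i\le1+o(1)\le2$.

If the $P_i$ are pairwise disjoint, the element is uncovered with probability at least $(1-1/h)^{\sum_in_i}$ over $z$. By Jensen's inequality, the uncovered fraction is at least
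$$(1-1/h)^{h(1+o(1))}-\Pr[\text{two of the }P_i\text{ intersect}].\tag{11}$$

For any $H$, Markov's inequality gives $\Pr[\max_in_i>H]\le2h/H$. Now label each $u$ by a random member of $\Lambda_u$. Label each $v$ by choosing a random edge $e=(u,v)$ and projecting a fresh random member of $\Lambda_u$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least
$$H^{-2}\Pr[n_1,n_2\le H,\ P_1\cap P_2\ne\emptyset],$$
and it is at most $\chi$. So the last term of (11) is at most $2h/H+h^2H^2\chi$.

Choose $h$ large, then $H$ large, then $\chi$ small. The covered fraction is then at most $1-1/e+\eta/2$ for large $n$.

**Fitting the parameters.** Choose a constant $a$ with $\max\{1,\kappa\}<a<\kappa+\sigma$, and put $N=2^{\lceil n^{1/a}\rceil}$. Then
$$K=\Theta(n^{\kappa/a})=o(|U|),\qquad Ks=\Theta(n^{(\kappa+\sigma)/a}).$$
Hence $W=o(Ks)$, and in particular $W\le M$.

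Let $b=\lceil|U|/K\rceil$, and let the items be all unions of at most $b$ sets $S_{u,\alpha}$. Each item has at most $bW/|U|\le2W/K\le L$ elements. The number of items is at most $2^{n^{1-\kappa/a+o(1)}}\le N$, since $a-\kappa<\sigma<1$. Because $|U|\le Kb\le(1+o(1))|U|$, the best $K$ items cover all elements if the formula is satisfiable, and at most a $1-1/e+\eta/2$ fraction otherwise.

Represent the elements by orthonormal vectors, let the query contain all of them, and pad as in Appendix C.5. Padding multiplies all coverage values by the same factor, and it gives $\mathrm{OPT}(Q)\ge M/2$ in the satisfiable case. The dimension is $W+2\le(KL)^2$.

An algorithm with ratio $1-1/e+\eta$ would therefore decide the formula in time $\mathrm{poly}(N)=2^{o(n)}$, contradicting ETH. ∎
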